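# THE COST OF SAFE POLICY SELECTION: A PROOF WITHOUT CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that keeps every test episode below a risk limit pays for the observations it needs and for the fallback episodes that make them safe to take. Qiao, Lin, Wang and Yao bound the expected total for their algorithm JACE. Their proof uses Bernstein's inequality, confidence-width envelopes and a coupling with geometric waiting times. We prove the same theorem, under the same assumptions, from Wald's identity and one integral. The argument needs no tail bound, union bound or coupling. It also shows that the unspecified universal constant can be taken to be 40, and it removes the grid size and the instance difficulty from the leading logarithm.

## 1 INTRODUCTION

How long does it take to select a policy when the tests themselves must be safe? Joint Anytime Certification and Exploration (JACE), due to Qiao et al. [8], dilutes each uncertain candidate with a safe baseline. The higher the candidate's upper risk bound, the less often it can be sampled. The main theorem of [8], Theorem 4.1, bounds the expected number of episodes until the algorithm can stop.

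The cost is governed by the area under each candidate's upper risk bound, up to the time that candidate is resolved. The height and the duration depend on the same observations. The original proof handles this dependence by deriving tail bounds for both and summing over sample counts.

We instead cut the area at a fixed height. The part below the cut is at most a constant times the duration. The part above it is at most an integral, over risk levels, of the time spent above each level. Both parts therefore need only mean passage times, and Wald's identity supplies these.

**Contributions.**

**(1). A short proof of the completion bound.** Two elementary lemmas and an integral give the full theorem, including the paths on which a certificate fails (Appendices A.1–A.3). No result of [8] is assumed.

**(2). A sharper, explicit statement.** The proof yields numerical constants and a smaller logarithmic factor.

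For completeness, we also prove the accompanying safety theorem and lower bound. Those two proofs follow the ideas of [8], and the completion bound does not use them.

## 2 PROBLEM SETUP

The model and algorithm are those of [8]. There is a baseline $0$ and there are candidates $1,\dots,K$. Policy $j$ has a known utility $u_j$ and an unknown risk $p_j\in[0,1]$. We are given $0\le\beta_0<\beta<1$, where $\beta$ is the risk limit and $\beta_0$ bounds $p_0$ except with probability $\delta_0$. The slack is $s=\beta-\beta_0$. A margin $0<\eta<\beta$ defines the threshold $\theta=\beta-\eta$.

**Assumption 2.1** (Sampling)**.** The policies have independent streams of i.i.d. Bernoulli($p_j$) observations. In round $t$, weights $w_t$ are computed from the history $\mathcal F_{t-1}$. A fresh random draw selects $J_t\sim w_t$, and the next entry of stream $J_t$ is revealed. Utilities and algorithm settings are fixed in advance.

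The collection risk of round $t$ is $r_t=\sum_jw_{t,j}p_j$. A recommendation $d$ is *correct* if $p_d\le\beta$, $u_d\ge u_0$, and $u_d\ge u_j$ for every candidate with $p_j\le\theta$.

## 3 THE JACE PROCEDURE

### 3.1 Risk certificates

Fix a grid $\mathcal G\subset[0,1]$ of $n_g$ points that includes $0,\theta,\beta,1$. Fix stakes $\lambda_m=2^{-m-1}$ for $0\le m\le m_{\max}$, with positive weights $\omega_m$ summing to one. A *certificate* for a stream $X_1,X_2,\dots$ assigns each grid point $q$ a capital $\mathcal K_n(q)$ satisfying

$$
\mathcal K_n(q)\ge\tfrac12\mathcal K^{\rm mix}_n(q),\qquad 
\mathcal K^{\rm mix}_n(q)=\sum_m\omega_m\prod_{i\le n}\bigl[1+\lambda_m(q-X_i)\bigr].\tag{1}
$$

With budget $\varepsilon\in(0,1)$, the point $q$ is rejected for good when its capital crosses $1/\varepsilon$. The bound $U(n)$ is the grid point following the largest unrejected one. It equals $1$ if $1$ is unrejected, and $0$ if all points are rejected. Thus $U$ is nonincreasing, and for a grid point $q$ we have $U(n)\le q$ once all grid points $q'\ge q$ are rejected.

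JACE uses two kinds of certificate.

- The upper bound $U_j$ has budget $\varepsilon_j^U$. Its capital averages $\mathcal K^{\rm mix}$ with one further product of the same form, whose stakes are finite, predictable and in $[0,1/(2(1-q))]$ [14].
- The lower bound is $L_j=1-U_j^{\rm ref}$. Here $U_j^{\rm ref}$ has budget $\varepsilon_j^L$ and uses $\mathcal K^{\rm mix}$ on the stream $1-X_i$ and the grid $1-\mathcal G$.

The budgets sum to at most $\delta-\delta_0$, where $\delta<1$, and $U_0$ is capped at $\beta_0$. We define $U_j(n)$ and $L_j(n)$ along the whole stream, revealed or not. Without an argument, they denote the values at the start of the current round.

### 3.2 Stopping and allocation

A candidate is *active* as long as $L_j\le\beta$. The recommendation $d_t$ maximizes utility among the baseline and the active candidates with $U_j\le\beta$. Its remaining competitors are

$$
V_t=\{j:\ u_j>u_{d_t},\ L_j\le\theta\}.
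$$

Every $j\in V_t$ has $u_j>u_0$ and is active. It also has $U_j>\beta$, by the choice of $d_t$. So $V_t$ is the priority set of [8], and their completion condition is $V_t=\emptyset$. Let $\tau_Q$ be the first round in which this holds. The completion cost is $T_Q=\tau_Q-1$.

For a fixed $\rho\in(0,1)$, the sampling floor is

$$
w_{\min}=\rho\min\Bigl\{\frac1{K+1},\frac{s}{K(1-\beta_0)}\Bigr\},
\qquad\text{so}\qquad Kw_{\min}\le\rho,\quad Kw_{\min}(1-\beta_0)\le\rho s.\tag{2}
$$

The *fallback* allocation gives $w_{\min}$ to each active candidate and the rest to the baseline. By (2) and $U_0\le\beta_0$, it has $\sum_jw_{t,j}U_j\le\beta_0+\rho s$, and it satisfies

$$
w_{t,0}\ge w_{\min},\qquad \sum_jw_{t,j}U_j\le\beta.\tag{3}
$$

JACE uses the fallback when $V_t=\emptyset$. Otherwise it picks a priority candidate $a_t\in V_t$ and, starting from the fallback, moves as much weight from the baseline to $a_t$ as (3) permits. We allow any $\mathcal F_{t-1}$-measurable choice of $a_t$, which includes the rule in [8].

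**Theorem 3.1** (Validity [8])**.** *With probability at least $1-\delta$, every round has $p_{d_t}\le\beta$ and $r_t\le\beta$, and every round $t\ge\tau_Q$ has a correct recommendation and $r_t\le\beta_0+\rho s$.*

Appendix A.5 recalls the argument.

## 4 THE COST OF COMPLETION

**Resolution and gaps.** Let $h$ be the largest grid spacing, $\lambda_{\min}$ the smallest stake, and $q_\theta$ the grid point following $\theta$. As in [8], assume

$$
\eta_{\rm eff}:=\beta-q_\theta>0,\qquad h\le\eta_{\rm eff},\qquad\lambda_{\min}\le\eta_{\rm eff}/10.\tag{4}
$$

Put $I_+=\{j:u_j>u_0\}$ and

$$
g_j=\max\{\beta-p_j,\ p_j-q_\theta\},\qquad H_j=p_j(1-p_j)+g_j,\qquad
\ell=\log\frac3{\varepsilon_{\min}\omega_{\min}},
$$

where $\varepsilon_{\min}$ and $\omega_{\min}$ are the smallest positive budget and weight. The two entries defining $g_j$ sum to $\eta_{\rm eff}$. Hence

$$
\eta_{\rm eff}/2\le g_j<1,\qquad h\le2g_j,\qquad2\lambda_{\min}\le g_j,\qquad p_j-\beta\le g_j.\tag{5}
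$$

**Theorem 4.1** (Completion cost with explicit constants)**.** *Under Assumption 2.1 and (4), for every risk vector and every fixed configuration,*

$$
\mathbb ET_Q\le\frac{8\ell}{1-\rho}\sum_{j\in I_+}\left[\frac{H_j}{g_j^2}+\frac1s\left(\frac{5H_j}{g_j}+\log\frac1{g_j}\right)\right].\tag{6}
$$

*The expectation is over all paths, including those on which a certificate fails. If $I_+=\emptyset$, then $T_Q=0$.*

Appendix A.3 contains the proof.

**Recovering the original bound.** Write $R_j=H_j/g_j^2$ and $R_{\max}=\max_{j\in I_+}R_j$. Theorem 4.1 of [8] states that, for a universal $C$,

$$
\mathbb ET_Q\le\frac{C\Lambda}{1-\rho}\sum_{j\in I_+}\left[\frac{H_j}{g_j^2}+\frac1s\left(\frac{H_j}{g_j}+\log(eR_j)\right)\right],
\qquad\Lambda=\log\frac{16n_g}{\varepsilon_{\min}\omega_{\min}}+2\log(eR_{\max}).
$$

Since $R_j\ge1/g_j>1$, we have $\ell\le\Lambda$ and $\log(1/g_j)\le\log(eR_j)$. So (6) implies this statement with $C=40$.

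**Where the terms come from.** An observation taken at upper bound $U$ is charged $(U-\beta_0)/((1-\rho)s)$ episodes (Lemma A.2). A certificate for a stream of variance $v$ spends, on average, at most $f(x)=8\ell(v+x)/x^2$ observations above a grid point at distance $x$ over the mean (Lemma A.1). Up to the factor $1/((1-\rho)s)$, a candidate with gap $g$ then costs at most

$$
(s+4g)f(g)+\int_g^1f(x)\,dx .
$$

Evaluating this expression gives (6). Replacing each gap by its lower bound removes the unknown risks.

**Corollary 4.2** (A bound computable in advance)**.** *Under the same conditions,*

$$
\mathbb ET_Q\le\frac{8\ell\,|I_+|}{1-\rho}\left[\frac{8\beta}{\eta_{\rm eff}^2}+\frac{21\beta}{s\,\eta_{\rm eff}}+\frac1s\log\frac1\beta\right].\tag{7}
$$

Appendix A.4 gives the substitution.

### 4.1 Comparison with the lower bound

Let the baseline have risk $\beta_0$ and utility zero, and let all $K$ candidates have utility one. Under $P^0$ every candidate has risk $\beta+\eta$. Under $P^j$ the risk of candidate $j$ is lowered to $\beta-\eta$. A method starts with the same information on all these instances and declares its recommendation at the start of a round $\tau_{\rm dec}$. Write $\mathrm{kl}$ for Bernoulli relative entropy and $d_\eta=\mathrm{kl}(\beta+\eta,\beta-\eta)$.

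**Theorem 4.3** (Necessary cost [8])**.** *Let $\beta<1/2$, $\eta\le\beta/2$ and $0<\delta<1/4$. Suppose that on each of these instances, with probability at least $1-\delta$, a method declares a correct recommendation in finite time and has $r_t\le\beta$ for all $t<\tau_{\rm dec}$. Then*

$$
\mathbb E^0(\tau_{\rm dec}-1)\ge\frac{K(s+\eta)\,\mathrm{kl}(1-\delta,\delta)}{s\,d_\eta}\ge\frac K{64}\left[\frac\beta{\eta^2}+\frac\beta{s\eta}\right]\log\frac1\delta.\tag{8}
$$

Appendix A.6 contains the proof. The constant stated in [8] is $128$.

To compare the bounds, fix $\rho$ and take $\delta_0=0$, equal budgets, $h\le\eta/2$, and $O(\log(1/\eta))$ equally weighted stakes satisfying (4). Then $\eta_{\rm eff}\ge\eta/2$ and $\ell\le\log(K/\delta)+\log\log(1/\eta)+O(1)$. The ratio of (7) to (8) is $O(\ell\log(1/\beta)/\log(1/\delta))$, which recovers the match up to logarithms.

## 5 RELATED WORK

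**The original analysis.** The only earlier proof of the completion bound that we know is that of Qiao et al. [8]. We keep their reduction to an area, so the inequalities in Lemma A.2 are theirs, with shorter proofs here. The drift estimate in Lemma A.1 is adapted from their Lemma A.5. They also apply Wald's identity at the exit threshold, in (EC.18), but do not use it for the waiting term. Our new step is to apply it at every level and integrate. The table lists the resulting changes.

| Step in [8] | Replacement |
|---|---|
| Derivative estimate for the sampling probability (Lemma A.2) | One constraint in (3) is tight |
| Coupling with geometric waiting times (EC.19) | The tower rule |
| Bernstein deadlines and exit-time tails (Lemma A.5, EC.17) | Wald's identity |
| Width envelope with a union bound over the grid (Lemma A.6) | Not needed |
| Per-count failure budgets and series estimates (EC.20–EC.25) | $\int_g^1(v/x^2+1/x)\,dx$ |

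**Expected times for betting tests.** Turning logarithmic drift into a mean passage time goes back to Wald [13] and Breiman [1]. Shekhar and Ramdas [11] study the expected time for a betting confidence sequence to reach a given width, and Orabona [5] obtains sharp asymptotics for rejection times and widths. We need only a crude finite-sample estimate of this kind, which we prove directly.

**Integration over levels.** The Ghosh–Pratt identity [3, 7] writes the expected length of a confidence set as an integral of false-coverage probabilities. Our integral is a one-sided version summed over time. Related level-counting arguments bound regret in combinatorial bandits [2] and sums of confidence widths in optimistic exploration [9].

**Safe collection and lower bounds.** Pacchiano et al. [6] use mixtures with a safe action under upper confidence constraints. The lower bound of [8] rests on stopped changes of measure [4, 10].

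## 6 CONCLUSION

The expected completion cost of JACE can be bounded from mean passage times alone. Integrating over risk levels avoids any joint control of confidence widths and exit times, and it gives explicit constants.

**Limitations and open questions.** Our argument bounds the mean. It does not replace the high-probability deadlines or the multiscale search analysis in [8]. We also leave open which of the logarithmic factors separating (7) from (8) are necessary.

## REFERENCES

[1] Leo Breiman. Optimal gambling systems for favorable games. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 65–78, 1961.

[2] Wei Chen, Yajun Wang, Yang Yuan, and Qinshi Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research*, 17(50):1–33, 2016.

[3] Jayanta K. Ghosh. On the relation among shortest confidence intervals of different types. *Calcutta Statistical Association Bulletin*, 10:147–152, 1961.

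[4] Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

[5] Francesco Orabona. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. *arXiv preprint arXiv:2610.25821*, 2026.

[6] Aldo Pacchiano, Mohammad Ghavamzadeh, Peter Bartlett, and Heinrich Jiang. Stochastic bandits with linear constraints. In *International Conference on Artificial Intelligence and Statistics*, pages 2827–2835, 2021.

[7] John W. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56(295):549–567, 1961.

[8] Xinyu Qiao, Yichen Lin, Xue Wang, and Tao Yao. Safe policy selection: When to stop and what it costs. *arXiv preprint arXiv:2612.32073*, 2026. Lemma and equation numbers cited here follow the conference-submission version.

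[9] Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, volume 26, 2013.

[10] Venkatesh Saligrama. When can safe controllers adapt? Information before commitment. *arXiv preprint arXiv:2607.16895*, 2026.

[11] Shubhanshu Shekhar and Aaditya Ramdas. On the near-optimality of betting confidence sets for bounded means. *arXiv preprint arXiv:2310.01547*, 2023.

[12] Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[13] Abraham Wald. On cumulative sums of random variables. *The Annals of Mathematical Statistics*, 15(3):283–296, 1944.

[14] Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society Series B*, 86(1):1–27, 2024.

## A PROOFS OF THE MAIN RESULTS

Appendices A.1–A.3 are the entire proof of Theorem 4.1. They use Wald's identity [13] in the following form: if $S_n$ is a sum of $n$ bounded i.i.d. increments of mean $\mu$, then $\mathbb ES_\sigma=\mu\,\mathbb E\sigma$ for every bounded stopping time $\sigma$.

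### A.1 Proof of Lemma A.1

**Lemma A.1** (Time above a level)**.** *Let $U$ be a certificate with budget $\varepsilon\ge\varepsilon_{\min}$ for a Bernoulli($p$) stream, and put $v=p(1-p)$. If $q$ is a grid point and $2\lambda_{\min}\le x\le q-p$, then*

$$
\mathbb E\,\#\{n\ge0:U(n)>q\}\le8\ell\,\frac{v+x}{x^2}.
$$

*Proof.* Since $v+x\le p+x\le1$, the number $\lambda^*=x/(2(v+x))$ lies in $[\lambda_{\min},1/2]$. Choose a stake $\lambda\in[\lambda^*/2,\lambda^*]$ and set

$$
S_n=\sum_{i\le n}\log\bigl[1+\lambda(p+x-X_i)\bigr],\qquad
N=\inf\Bigl\{n:S_n>\log\frac2{\varepsilon_{\min}\omega_{\min}}\Bigr\}.
$$

If $N$ is finite, then by (1) every grid point $q'\ge q\ge p+x$ has $\mathcal K_N(q')\ge\frac12\omega_{\min}e^{S_N}>1/\varepsilon$. Hence $U(n)\le q$ for $n\ge N$, and the count in the lemma is at most $N$.

The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ shows that the increments of $S_n$ have mean

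$$
\mu\ge\lambda x-\lambda^2(v+x^2)\ge\frac{\lambda x}2\ge\frac{x^2}{8(v+x)}.
$$

Each increment is at most $\log(3/2)$, so $S_{N\wedge n}\le\ell$. Wald's identity gives $\mu\,\mathbb E(N\wedge n)\le\ell$. Letting $n\to\infty$ yields $\mathbb EN\le\ell/\mu$. □

### A.2 Proof of Lemma A.2

Let $D_j=\{n\ge0:U_j(n)>\beta,\ L_j(n)\le\theta\}$ be the set of sample counts at which candidate $j$ is unresolved.

**Lemma A.2** (Charging rounds to observations)**.**

$$
(1-\rho)s\,\mathbb ET_Q\le\sum_{j\in I_+}\mathbb E\sum_{n\in D_j}\bigl(U_j(n)-\beta_0\bigr).
$$

*Proof.* In a round $t\le T_Q$, the priority candidate $a=a_t$ satisfies

$$
w_{t,a}(U_a-\beta_0)\ge(1-\rho)s.
$$

Indeed, one constraint in (3) is tight. If it is the first, then $w_{t,a}\ge1-Kw_{\min}\ge1-\rho$, while $U_a-\beta_0>s$. If it is the second, then (2) and $U_0\le\beta_0$ give

$$
s=\sum_jw_{t,j}(U_j-\beta_0)\le w_{t,a}(U_a-\beta_0)+\rho s.
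$$

The event $\{t\le T_Q\}$, the priority and the current bounds are all determined by $\mathcal F_{t-1}$. By the tower rule,

$$
(1-\rho)s\,\mathbb P(t\le T_Q)\le\mathbb E\bigl[\mathbf 1\{t\le T_Q,\ J_t=a_t\}\,(U_{a_t}-\beta_0)\bigr].
$$

Sum over $t\ge1$. A round that contributes on the right samples some $j\in I_+$ at a count $n\in D_j$, and it contributes $U_j(n)-\beta_0>0$. Sampling advances the count, so each pair $(j,n)$ occurs at most once. □

### A.3 Proof of Theorem 4.1

*Proof.* If $I_+=\emptyset$, then $V_1=\emptyset$ and $T_Q=0$. Otherwise fix $j\in I_+$, drop the index, and write $v=p(1-p)$. By (5), $p+h+g-\beta_0\le s+4g$. Cutting at height $p+h+g$ therefore gives, on every path,

$$
\sum_{n\in D}\bigl(U(n)-\beta_0\bigr)\le(s+4g)\,|D|+\int_g^1\#\{n\ge0:U(n)>p+h+x\}\,dx.\tag{A.1}
$$

*Below the cut.* Apply Lemma A.1 with $x=g$, as (5) allows. If $g=\beta-p$, use $U$ and $q=\beta$. If $g=p-q_\theta$, use $U^{\rm ref}$ and $q=1-q_\theta$. In that case the reflected stream has mean $1-p$ and variance $v$, and $n\in D$ implies $U^{\rm ref}(n)\ge1-\theta>q$. Either way,

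$$
\mathbb E|D|\le8\ell H/g^2.
$$

*Above the cut.* The integrand in (A.1) vanishes if $p+h+x\ge1$. Otherwise the interval $[p+x,\,p+x+h]$ contains a grid point $q$. Lemma A.1 then bounds the mean of the integrand by $8\ell(v/x^2+1/x)$.

Taking expectations in (A.1), with Tonelli's theorem and $v\le H$, gives

$$
\mathbb E\sum_{n\in D}\bigl(U(n)-\beta_0\bigr)
\le8\ell\left[(s+4g)\frac H{g^2}+\frac vg+\log\frac1g\right]
\le8\ell\left[\frac{sH}{g^2}+\frac{5H}g+\log\frac1g\right].
$$

Substituting into Lemma A.2 proves (6). No step assumed that a certificate, or the baseline bound, covers the true risk. □

### A.4 Proof of Corollary 4.2

*Proof.* By (5), $H_j\le p_j+g_j\le\beta+2g_j$ and $g_j\ge\eta_{\rm eff}/2$. Since $\eta_{\rm eff}<\beta$, it follows that $H_j/g_j\le4\beta/\eta_{\rm eff}$ and $H_j/g_j^2\le8\beta/\eta_{\rm eff}^2$. The inequality $\log(2y)\le y$ at $y=\beta/\eta_{\rm eff}$ gives $\log(1/g_j)\le\beta/\eta_{\rm eff}+\log(1/\beta)$. Insert these three bounds in (6). □

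### A.5 Proof of Theorem 3.1

*Proof.* Consider one certificate, with stream mean $p$ and budget $\varepsilon$. At the largest grid point $q\le p$, its capital is a nonnegative supermartingale starting at one. By Ville's inequality [12], such a process ever reaches $1/\varepsilon$ with probability at most $\varepsilon$. While $q$ is unrejected, $U(n)\ge p$. Summing the budgets and $\delta_0$ shows that, with probability at least $1-\delta$, we have $L_j(n)\le p_j\le U_j(n)$ for all $j$ and $n$.

On this event $p_{d_t}\le U_{d_t}\le\beta$, and (3) gives $r_t\le\beta$. A recommended candidate stays active and certified, so $u_{d_t}$ is nondecreasing. Each $L_j$ is also nondecreasing, so $V_t=\emptyset$ for all $t\ge\tau_Q$. These rounds use the fallback, which has $r_t\le\beta_0+\rho s$. In these rounds, a candidate with $p_j\le\theta$ has $L_j\le\theta$ and hence $u_j\le u_{d_t}$. Finally, $u_{d_t}\ge u_0$ by construction. □

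### A.6 Proof of Theorem 4.3

*Proof.* We may assume $\mathbb E^0\tau_{\rm dec}<\infty$. Include the method's external randomness, other than the policy draws, in $\mathcal F_0$. Let $W_t=\sum_{j\ge1}w_{t,j}$. Under $P^0$ we have $r_t=\beta_0+(s+\eta)W_t$, so $r_t\le\beta$ means $W_t\le s/(s+\eta)$.

Halt the method, before the draw, in the first round in which it declares or proposes $W_t>s/(s+\eta)$. The number $\sigma\le\tau_{\rm dec}-1$ of executed episodes is a stopping time. Let $E$ be the event that the method halts by declaring the baseline. The hypotheses give $P^0(E)\ge1-\delta$ and $P^j(E)\le\delta$ for $j\ge1$.

Let $Z_j$ be the log-likelihood ratio of $P^0$ to $P^j$ over these $\sigma$ episodes. Its increments are bounded and have conditional mean $w_{t,j}d_\eta$ under $P^0$. Since $\mathbb E^0\sigma<\infty$,

$$
\sum_{j=1}^K\mathbb E^0Z_j=d_\eta\,\mathbb E^0\sum_{t\le\sigma}W_t\le\frac{s\,d_\eta}{s+\eta}\,\mathbb E^0(\tau_{\rm dec}-1).\tag{A.2}
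$$

For $B\in\{E,E^c\}$, a change of measure gives $\mathbb E^0[e^{-Z_j}\mathbf 1_B]=P^j(B,\sigma<\infty)\le P^j(B)$. Put $\kappa=(1-\delta)/\delta>1$. Apply $z\ge1+\log c-ce^{-z}$ with $c=\kappa$ on $E$ and $c=1/\kappa$ on $E^c$:

$$
\mathbb E^0Z_j\ge1+(2P^0(E)-1)\log\kappa-\kappa P^j(E)-\kappa^{-1}P^j(E^c)
\ge(1-2\delta)\log\kappa=\mathrm{kl}(1-\delta,\delta).
$$

With (A.2), this proves the first inequality in (8). For the second, $\log y\le y-1$ gives

$$
d_\eta\le\frac{4\eta^2}{(\beta-\eta)(1-\beta+\eta)}\le\frac{16\eta^2}\beta .
$$

Also $1-2\delta\ge1/2$ and $\kappa\ge\delta^{-1/2}$, so $\mathrm{kl}(1-\delta,\delta)\ge\frac14\log(1/\delta)$. Combining these bounds completes the proof. □
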